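# When Does the Smoothed ℓ_p Loss Trap Reweighted Hard Thresholding? A Sharp Phase Diagram under α-Stable Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The IRHT and IRHTP algorithms descend a smoothed $\ell_p$ loss over $K$-sparse vectors. For $0<p<1$ this loss is nonconvex. We ask when, under symmetric $\alpha$-stable noise, the algorithms reach the signal from every starting point. For $m$ Gaussian measurements and bounded signal strength, we determine the failure probability up to constant factors. With $d=K\log(\mathrm en/K)$, there are three regimes. If $\alpha>2(1-p)/(2-p)$, then $O(d)$ measurements suffice, and every fixed point has error $O(\sqrt{d/m})$. If $1-p<\alpha<2(1-p)/(2-p)$, the necessary and sufficient number of measurements is superlinear, of order $d^{\alpha p/(2(\alpha+p-1))}$. If $\alpha<1-p$, no number suffices: with probability tending to one, there are distant local minimizers that trap both algorithms. We also show that the published initialization of IRHT can be trapped, and that reweighting its first step prevents this.**

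***Index Terms*—Robust sparse recovery, α-stable noise, spurious local minimizers, iterative hard thresholding**

## I. Introduction

Let a $K$-sparse vector $x\in\mathbb R^n$ be observed through $y=\Phi x+e\in\mathbb R^m$, where the noise $e$ is impulsive. Bharti, Mukhopadhyay and Murmu [1] estimate $x$ from the problem

$$\min_{z\in\mathbb R^n}\ \sum_{j=1}^m\big[(y_j-(\Phi z)_j)^2+\epsilon^2\big]^{p/2}\quad\text{s.t. }\|z\|_0\le K. \tag{P1}$$

They propose two descent methods, iteratively reweighted hard thresholding (IRHT) and its pursuit variant (IRHTP), and test them under symmetric $\alpha$-stable (S$\alpha$S) noise. For $p<1$, a descent method may stop at a local minimizer. We therefore ask: *for which $\alpha$, $p$ and $m$ are all the points where these algorithms can stop close to $x$?*

The guarantee in [1] does not decide this. It needs $\epsilon\gtrsim\|y-\Phi x^0\|_p$, and its error bound is proportional to $\|e\|_2$. Both quantities are at least of the order of the largest outlier. The landscape theorems of Loh [2] and of Mei, Bai and Montanari [3] allow heavy-tailed noise, but they concern stationary points in a ball of fixed radius, and (P1) has no such constraint. Montanari and Saeed [4] study local minima, including those of Tukey's loss, when $m$ and $n$ are proportional. The theory of reweighted least squares in [5] is local when $p<1$.

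The closest result that we know is due to Reeds [6]. He showed that extreme observations create false local maxima of the one-dimensional Cauchy location likelihood, and that their number is asymptotically Poisson with mean $1/\pi$. His model corresponds to the endpoint $(\alpha,p)=(1,0)$ of the critical line $\alpha+p=1$ found below. A different source of persistent spurious minimizers, nonsmoothness, is studied in [7].

A rough calculation suggests the answer. Give $\Phi$ standard Gaussian entries, and put $d=K\log(\mathrm en/K)$. An outlier of size $E$ can be fitted exactly by a $K$-sparse vector of norm about $E/\sqrt d$. Moving there raises the other terms of the loss by about $m(E/\sqrt d)^p$, which is $mE^{p-1}d^{-p/2}$ per unit of the outlier's residual. The outlier's own term has slope up to about $\epsilon^{p-1}$. It should therefore hold the iterate once $E\gg\epsilon T$, where

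$$T=\big(m\,d^{-p/2}\big)^{1/(1-p)}. \tag{1}$$

We prove that this is the correct threshold. Our contributions are as follows.

1) We show that, unless the noise has very large entries, there is no distant fixed point anywhere in the unbounded feasible set (Lemma 3.1).
2) For every matrix with the restricted isometry property (RIP), we show that one large outlier creates a trap unless its value lies in a small exceptional set (Lemma 3.2).
3) We deduce matching upper and lower bounds on the failure probability, and hence the phase diagram (Theorem 3.1 and Corollary 3.1).
4) We show that IRHT, initialized as in [1], is inconsistent for $K=1$ and $\alpha<(1-p)/(2-p)$. A change to the first step gives consistency for all $K$ and $\alpha$ (Proposition 4.1).

**Notations:** $\Sigma_K$ is the set of $K$-sparse vectors, where $1\le K\le n$. The vector $u_\Lambda$ equals $u$ on $\Lambda$ and vanishes elsewhere, and $H_K(u)$ keeps $K$ entries of largest magnitude. The rows of $\Phi$ are $a_j^T$. We fix $p\in(0,1)$, $\alpha\in(0,2)$, a step size $\mu\in(0,1)$ and a number $B\ge1$. Positive constants $c,C$ depend only on these four parameters and may change from line to line. Finally,

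$$q=\frac{2(1-p)}{2-p}\in(1-p,\,1).$$

## II. Fixed Points of the K-Sparse Problem

The entries of $\Phi$ are i.i.d. $\mathcal N(0,1)$. This differs from the normalization in [1] only by a rescaling of $x$. The noise is independent of $\Phi$ and has i.i.d. entries with characteristic function $\exp(-|\gamma t|^\alpha)$. The signal $x\in\Sigma_K$ is deterministic, and throughout we assume

$$\max\{\gamma,\|x\|_2\}\le B\epsilon. \tag{2}$$

Dividing $x$, $y$ and $e$ by $\epsilon$ rescales the iterates by the same factor. **In this section, in the lemmas and in all proofs, we take $\epsilon=1$.**

Put

$$\rho(r)=\frac{(1+r^2)^{p/2}-1}{p},\qquad w(r)=(1+r^2)^{p/2-1},\qquad \psi(r)=\rho'(r)=r\,w(r).$$

Then (P1) minimizes $F(z)=\sum_j\rho(y_j-a_j^Tz)$ over $\Sigma_K$. We will use the elementary facts

$$|\psi|\le1,\qquad|\psi'|\le1,\qquad|\rho(r+t)-\rho(r)|\le|t|^p/p, \tag{3}$$

and that $\psi'(r)\ge0$ exactly when $r^2\le1/(1-p)$.

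One step from $z\in\Sigma_K$ is defined as follows. Set $w_j=w(y_j-a_j^Tz)$ and $\omega(z)=\max_jw_j\le1$, and let

$$u=z-\frac{\mu}{m\,\omega(z)}\nabla F(z).$$

Call $\Lambda$ *admissible* if it indexes $K$ largest entries of $u$ in magnitude, and choose such a set. IRHT returns $z^+=u_\Lambda$. IRHTP returns the minimizer $z^+$ of $\sum_jw_j(y_j-a_j^Tz')^2$ over vectors $z'$ supported in $\Lambda$. Whatever the initial weights, every step after the first has this form.

We call $z$ a *fixed point* if $u_\Lambda=z$ for some admissible $\Lambda$. This is the stationarity notion of [8] with a variable step size. Since $\omega\le1$, it implies

$$\operatorname{supp}z\subseteq\Lambda,\qquad(\nabla F(z))_\Lambda=0,\qquad\frac\mu m|\partial_iF(z)|\le|z_l|\quad(i\notin\Lambda,\ l\in\Lambda). \tag{4}$$

A *trap* is a relatively open set $U\subseteq\Sigma_K$ with two properties:

- both algorithms map $U$ into itself, however ties are broken;
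- $U$ contains a local minimizer of (P1) that is a fixed point.

With $\delta=(1-\mu)/2$, the RIP condition that we use is

$$(1-\delta)m\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)m\|v\|_2^2\qquad(v\in\Sigma_{2K}). \tag{5}$$

By Hölder's inequality, it gives $\|\Phi v\|_p^p\le2m\|v\|_2^p$ and $\|\Phi v\|_1\le2m\|v\|_2$. The next lemma is a quantitative form of [1, Lemma 3.2].

**Lemma 2.1.** *Under (5), both algorithms satisfy*

$$F(z^+)\le F(z)-\tfrac12\delta m\,\omega(z)\|u_\Lambda-z\|_2^2. \tag{6}$$

*If $u_\Lambda=z$, both return $z$. Every sequence of iterates is bounded, and its limit points are fixed points.*

*Proof.* Concavity of $t\mapsto(1+t)^{p/2}$ gives

$$F(z+v)\le Q(z+v):=F(z)+\nabla F(z)^Tv+\tfrac12\sum_jw_j(a_j^Tv)^2.$$

Take $v=u_\Lambda-z$. Expanding $\|u_\Lambda-u\|_2^2\le\|z-u\|_2^2$ gives $\nabla F(z)^Tv\le-m\omega(z)\|v\|_2^2/(2\mu)$. By (5) and $1/\mu-1-\delta\ge\delta$, the value $Q(u_\Lambda)$ is at most the right side of (6). IRHTP minimizes $Q$ over vectors supported in $\Lambda$, so (6) holds for both methods. If $u_\Lambda=z$, then (4) and (5) show that $z$ is that unique minimizer.

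By (5), $F$ is coercive on $\Sigma_K$, so the iterates are bounded and $\omega$ is bounded below along them. Then (6) forces $u_\Lambda-z\to0$. Given a limit point, pass to a subsequence on which $\Lambda$ is constant. Admissibility is preserved in the limit, so the limit point is fixed. ∎

## III. Analysis of Distant Fixed Points

Both lemmas of this section are deterministic. Let $N(t)=\#\{j:|e_j|>t\}$, and let $T_D$ denote (1) with $D$ in place of $d$.

**Lemma 3.1.** *There is $\eta=\eta(p)>0$ with the following property. Order the rows so that $|e_1|\ge\dots\ge|e_m|$. Suppose that (5) holds and that, for some $D,M>0$,*

$$\|\Phi v\|_p^p\ge\tfrac14m\|v\|_2^p\qquad(v\in\Sigma_{2K}), \tag{7}$$

$$\sum_{j\le k}(a_j^Tv)^2\le9(k+D)\|v\|_2^2\qquad(v\in\Sigma_K,\ k\le m), \tag{8}$$

$$N(t)\le(\eta T_D/t)^q\quad(t>0),\qquad N(t)\le m(\eta/t)^{1-p}\quad(t>M). \tag{9}$$

*Then every fixed point satisfies $\|z\|_2^p\le64(1+8B+4M)$.*

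*Proof.* For all real $t$ and $b$,

$$t\,\psi(t-b)\ge\tfrac18|t|^p-1-4\min\{|t|,|b|\}. \tag{10}$$

Indeed, if $|b|>|t|/2$, then the left side is at least $-|t|$ and the right side is at most $-|t|$. If $|b|\le|t|/2$, the left side is nonnegative, which suffices for $|t|\le1$. For $|t|>1$ it is at least $(t^2/2)(2|t|)^{p-2}\ge|t|^p/8$.

Let $z$ be a fixed point and put $R=\|z\|_2$. By (4), (7) and (10),

$$0=z^T\nabla F(z)\ge\frac{mR^p}{32}-m-8mB-4\sum_j\min\{|a_j^Tz|,|e_j|\}. \tag{11}$$

The last sum equals $\int_0^\infty\nu(t)\,dt$, where $\nu(t)=\#\{j\le N(t):|a_j^Tz|>t\}$. Clearly $\nu(t)\le N(t)$, and (8) gives $t^2\nu(t)\le9R^2(N(t)+D)$. Hence

$$\nu(t)\le N(t)\min\Big\{1,\frac{9R^2}{t^2}\Big\}+\min\Big\{N(t),\frac{9R^2D}{t^2}\Big\}.$$

By the second bound in (9), the first term integrates to at most $mM+C_p\eta^{1-p}mR^p$. For the second term we use

$$\int_0^\infty\min\{(a/t)^q,(b/t)^2\}\,dt=\frac{2-q}{1-q}\,a^{1-p}b^p,$$

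which follows by splitting the integral where the two powers agree. This identity is the origin of the exponent $q$. By the first bound in (9), the second term integrates to at most

$$C_p(\eta T_D)^{1-p}(R\sqrt D)^p=C_p\eta^{1-p}mR^p.$$

For $\eta$ small enough, (11) now gives $0\ge R^p/64-(1+8B+4M)$. ∎

For the converse, the calculation in Section I cannot be applied pointwise, because the other measurements have wells of their own in which the slope is large. We instead vary the value of the outlier. Each value that fails to create a trap forces a drop in the remaining loss, and the total drop is limited. The argument is in the spirit of F. Riesz's rising sun lemma.

**Lemma 3.2.** *Fix $x$, the entries $e_2,\dots,e_m$, and a matrix satisfying (5) with $a_1\ne0$. Let $4\le E_1\le E_2$. For all $e_1$ with $E_1\le|e_1|\le E_2$, outside a set of Lebesgue measure at most*

$$C\Big(m+\sum_{j\ge2}|e_j|^p+\frac{mE_2^p}{\|H_K(a_1)\|_2^p}\Big), \tag{12}$$

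*there is a trap at distance at least $E_1/(3\sqrt m)$ from $x$.*

*Proof.* Changing the signs of $a_1$ and $e_1$ affects neither algorithm, so we consider $e_1=\xi>0$. Put $\ell(z)=a_1^T(z-x)$ and write

$$F(z)=G(z)+\rho(\xi-\ell(z)),$$

where $G\ge0$ does not depend on $\xi$. By (5), $|\ell(z)|\le\sqrt{2m}\,\|z-x\|_2$. It therefore suffices to find a trap inside $\{\ell>E_1/2\}$.

**A criterion for a trap:** Put $\omega_0=w((1-p)^{-1/2})$ and $c_0=\delta\omega_0/8$. For $\tau\in\mathbb R$, let

$$\Psi(z)=F(z)+c_0(\tau-\ell(z))_+^2.$$

We claim that if every global minimizer of $\Psi$ on $\Sigma_K$ has $\ell>\tau$, then $\{\ell>\tau\}$ contains a trap.

Such a minimizer $z$ is a local minimizer of (P1). The Hessian of $F$ is then positive semidefinite on a $K$-dimensional coordinate subspace containing $z$. By (5), some residual must have $\psi'\ge0$, and so $\omega(z)\ge\omega_0$.

Let $\Lambda$ be admissible and put $v=u_\Lambda-z$. Then $(\tau-\ell(u_\Lambda))_+^2\le(a_1^Tv)^2\le2m\|v\|_2^2$. Together with (6), this gives

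$$\Psi(u_\Lambda)\le\Psi(z)-\tfrac14\delta\omega_0m\|v\|_2^2.$$

Hence $v=0$, and both algorithms return $z$ for every admissible $\Lambda$.

Now let $U_k=\{z\in\Sigma_K:\Psi(z)<\min\Psi+1/k\}$. For large $k$, both $U_k$ and its images under one step lie in $\{\ell>\tau\}$. Otherwise there are $z_k\in U_k$ with $\ell(z_k)\le\tau$ or $\ell(z_k^+)\le\tau$. Along a subsequence, the algorithm and $\Lambda$ are constant, and $z_k$ tends to a global minimizer $z$ at which $\Lambda$ is admissible. For fixed $\Lambda$ both updates are continuous, so $z_k^+\to z$. This contradicts $\ell(z)>\tau$.

Since $\Psi=F$ on $\{\ell>\tau\}$, (6) shows that $U_k$ is invariant for large $k$. This proves the claim.

**The exceptional values:** Let $\mathcal S$ be the set of $\xi\in[E_1,E_2]$ for which the criterion fails at every $\tau\ge E_1/2$. The criterion is an open condition on the data, so its failure is jointly measurable in $(\Phi,e)$. Define

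$$\mathcal G(t)=\min\{G(z):z\in\Sigma_K,\ \ell(z)=t\}.$$

Suppose that $\xi\in\mathcal S$ and $E_1\le t\le\xi$. For $\tau=t-1$, some global minimizer of $\Psi$ lies at a level $\ell=t'\le t-1$. Comparing it with the best point at level $t$ gives

$$\mathcal G(t)-\mathcal G(t')\ge\big[\rho(\xi-t')-\rho(\xi-t)\big]+c_0(t-t'-1)^2. \tag{13}$$

The bracket is nonnegative. If $\xi\le t+2$, it is at least $c_1=\min_{0\le r\le2}[\rho(r+1)-\rho(r)]>0$.

Start from any $t_0\in\mathcal S$. While $t_i\ge E_1$, apply (13) with $t=t_i$ and set $t_{i+1}=t'$. In doing so, use a value $\xi\in\mathcal S\cap[t_i,t_i+2]$ if there is one, and $\xi=t_0$ otherwise. This yields finitely many intervals $[t_{i+1},t_i]$ that cover $[E_1,t_0]$. The drops $\Delta_i=\mathcal G(t_i)-\mathcal G(t_{i+1})$ are nonnegative, and their sum is at most $\mathcal G(t_0)$.

An interval of length $L>2$ satisfies $L\le2(L-1)^2\le2\Delta_i/c_0$. If an interval of length at most $2$ meets $\mathcal S$ and is not the last one, then $\Delta_{i+1}\ge c_1$. Therefore

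$$|\mathcal S\cap[E_1,t_0]|\le2+(2/c_0+2/c_1)\,\mathcal G(t_0).$$

To bound $\mathcal G(t_0)$, put $b=H_K(a_1)$ and $z=(t_0+a_1^Tx)\,b/\|b\|_2^2$. Then $\ell(z)=t_0$. Since $|a_1^Tx|\le B\|b\|_2$, we also have $\|z-x\|_2\le E_2/\|b\|_2+2B$. By (3),

$$p\,\mathcal G(t_0)\le\sum_{j\ge2}|e_j|^p+2m\|z-x\|_2^p.$$

Letting $t_0$ tend to $\sup\mathcal S$ gives (12). ∎

**Theorem 3.1.** *In the model of Section II, assume (2) and $m\ge Cd$. Put*

$$\lambda=\Big(\frac\gamma\epsilon\Big)^{\alpha}m^{\,1-\frac{\alpha}{1-p}}\;d^{\frac{\alpha p}{2(1-p)}}. \tag{14}$$

*(a) Let $0\le s\le m$. With probability at least $1-C\lambda-C\exp(-cs)$, every fixed point $z$ satisfies*

$$\|z-x\|_2\le C\epsilon\sqrt{(d+s)/m}, \tag{15}$$

*and $\limsup_k\|x^k-x\|_2$ obeys the same bound for both algorithms and every initialization.*

*(b) The probability that there is a trap at distance at least $\frac13\epsilon\,m^{1/(2-2p)}$ from $x$ is at least*

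$$\max\big\{c\min\{1,\lambda\},\ 1-C\lambda^{-(1-p)/8}\big\}.$$

*Proof.* See Appendix A. ∎

Up to a constant, $\lambda$ is the expected number of noise entries larger than $\epsilon T$. Say that recovery is *global* if $\limsup_k\|x^k-x\|_2\le\epsilon$ for both algorithms and every initialization.

**Corollary 3.1.** *Fix $\gamma$ and $\epsilon$. Let $m\to\infty$, with $K,n,x$ varying subject to (2) and $m\ge Cd$. The probability that recovery is not global is of exact order $\min\{1,\lambda\}$, and it tends to one if $\lambda\to\infty$. With $\theta=\frac{\alpha p}{2(\alpha+p-1)}$, this gives the following regimes.*

| Noise exponent | Probability of global recovery |
|---|---|
| $q<\alpha<2$ | tends to $1$ |
| $1-p<\alpha\le q$ | tends to $1$ if and only if $m/d^{\theta}\to\infty$; tends to $0$ if $m/d^\theta\to0$ |
| $\alpha=1-p$ | stays bounded away from $1$; tends to $0$ if $d\to\infty$ |
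| $\alpha<1-p$ | tends to $0$ |

*Proof.* Apply part (a) with $s$ a small multiple of $m$. The exponential term is $O(\lambda)$, because $\lambda$ is at least of the order of a fixed power of $m$. Part (b) gives the lower bounds on the failure probability. For the first row, $d\le m$ gives $\lambda=O(m^{1-\alpha/q})$. For the second, $\lambda\asymp(d^\theta/m)^{(\alpha+p-1)/(1-p)}$. The last two rows follow directly from (14). ∎

**Remark III.1.** Take $p=1/2$. Then $O(d)$ measurements suffice for $\alpha>2/3$. The requirement is of order $d^{3/2}$ at $\alpha=3/5$ and $d^2$ at $\alpha=4/7$, and it cannot be met for $\alpha\le1/2$. Both boundaries, $q$ and $1-p$, increase as $p$ decreases. Thus heavier tails call for a *larger* $p$ if all fixed points are to be accurate. The effect does not come from searching for the support: it persists for $K=n$, where IRHTP is ordinary reweighted least squares with fixed smoothing.

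**Remark III.2.** The constants in Theorem 3.1 are uniform over all $\epsilon$ satisfying (2), and $\lambda=(\epsilon_\star/\epsilon)^\alpha$ with $\epsilon_\star=\gamma m^{1/\alpha}/T$. Within that range, $\epsilon_\star$ is the order of smoothing needed to remove the distant traps. Condition (17) of [1] asks for $\epsilon$ of order at least $\gamma m^{1/\alpha}$, which is larger by the factor $T\ge m^{1/q}$. Moreover, in our normalization the error bound of [1] is of order $\|e\|_2/\sqrt m$, which diverges. For $\epsilon\asymp\gamma$, (15) has the order familiar from Gaussian noise.

## IV. Effect of the Initialization

Algorithm 1 of [1] starts from $x^0=0$ with all weights equal to one. Its first step is therefore not robust, and it can carry the iterate beyond the wells of the outliers.

**Proposition 4.1.** *(a) Let $K=1$, fix $n,x,\gamma,\epsilon$, and let $\alpha<(1-p)/(2-p)$. Run IRHT from $x^0=0$ with unit initial weights. With probability tending to one as $m\to\infty$,*

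$$\inf_{k\ge1}\|x^k-x\|_2\ge m^{1/(1-p)}.$$

*(b) Under the assumptions of Theorem 3.1, let $K$, $\alpha$ and $\lambda$ be arbitrary, and let $0\le s\le m$. Run either algorithm from $x^0=0$ with $w_j^0=(y_j^2+\epsilon^2)^{p/2-1}$. With probability at least $1-C\exp(-cs)$, every limit point satisfies (15).*

*Proof.* See Appendix B. ∎

The phase diagram thus describes the landscape and the dependence on initialization. By part (b), it is not a barrier to estimation itself. We have proved part (a) only for IRHT with $K=1$. For larger $K$, Theorem 3.1 supplies the traps, but we do not know when the unit-weight start falls into one.

## Appendix A: Proof of Theorem 3.1

We use the following standard facts.

- The noise density $f$ satisfies $f(t)\le C\gamma^\alpha|t|^{-1-\alpha}$ for all $t$, and $f(t)\ge c\gamma^\alpha|t|^{-1-\alpha}$ for $|t|\ge\gamma$. The noise is a scale mixture of centered Gaussians [9], [10].
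- A $k\times K$ standard Gaussian matrix has operator norm above $\sqrt k+\sqrt K+t$ with probability at most $\exp(-t^2/2)$ [11].
- The mean of $m$ i.i.d. variables of subexponential norm at most $L$ deviates from its expectation by more than $CL(\sqrt{t/m}+t/m)$ with probability at most $2\exp(-t)$ (Bernstein's inequality [11]).

**Uniform deviations:** Fix a constant $R_1$. For $v,h\in\Sigma_{2K}$ with $\|v\|_2\le1$ and $\|h\|_2\le R_1$, consider

$$(a_j^Tv)^2,\qquad\min\{|a_j^Tv|,1\},\qquad a_j^Tv\;\psi(a_j^Th-e_j).$$

We claim that, with probability at least $1-C\exp(-s)$, all their averages over $j$ are within

$$\chi=C\sqrt{(d+s)/m} \tag{16}$$

of their expectations.

Each function vanishes at $(v,h)=0$. By (3), each has increments of subexponential norm at most $C\|(v,h)-(v',h')\|_2$. The parameter set has $2^{-k}$-nets of logarithmic size at most $C(k+1)d$. Apply Bernstein's inequality, with $t=C'(k+1)(d+s)$, to all links between nearby points of consecutive nets. For large $C'$, the failure probabilities sum to at most $C\exp(-s)$. The deviations along any chain sum to at most $C\sum_k2^{-k}(k+1)\sqrt{(d+s)/m}$, which proves the claim.

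Now take $s$ to be a small multiple of $m$. We have $|t|^p\ge\min\{|t|,1\}$, and $\mathbb E\min\{|g|,1\}>0.3$ for a standard Gaussian $g$. It follows that (5) and (7) hold with probability at least $1-C\exp(-cm)$.

**Fixed points in a bounded region:** Here we compare the empirical and population gradients, as in [3]. Gaussian integration by parts gives

$$\mathbb E\,a_j\psi(a_j^Th-e_j)=\kappa h,\qquad\kappa=\mathbb E\,\psi'(a_j^Th-e_j).$$

The variable $a_j^Th-e_j$ is a Gaussian scale mixture. For $\zeta>0$ we have $\mathbb E\psi'(\zeta g)=\mathbb E[g\psi(\zeta g)]/\zeta>0$, and also $\psi'(0)=1$. So $\kappa$ is positive and continuous in $(\|h\|_2,\gamma)\in[0,R_1]\times[0,B]$, and hence $\kappa\ge c$.

Let $z$ be a fixed point such that $h=z-x$ has norm at most $R_1$. Choose $S\supseteq\operatorname{supp}x$ with $|S|=K$, and put $b=\nabla F(z)/m$. By (16),

$$\|(b-\kappa h)_{\Lambda\cup S}\|_2\le\chi.$$

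Since $b_\Lambda=0$, we get $\|h_\Lambda\|_2\le\chi/\kappa$. Since $|S\setminus\Lambda|=|\Lambda\setminus S|$, (4) gives

$$\mu\|b_{S\setminus\Lambda}\|_2\le\|z_{\Lambda\setminus S}\|_2\le\|h_\Lambda\|_2.$$

Therefore $\kappa\|h\|_2\le\chi+\chi/(\mu\kappa)$, which is (15).

**Proof of (a):** By Lemmas 2.1 and 3.1 and the preceding step, it remains to verify (8) and (9) with a constant $M$.

After the rows are ordered by $|e_j|$, the matrix is still standard Gaussian and independent of $e$. Let $D$ be the least number $D\ge d$ for which (8) holds. Then $D$ is independent of $e$. Apply the operator norm bound with $t^2=2(d+k+s')$, and take a union bound over $k$ and the at most $\exp(d)$ supports. This gives

$$\mathbb P(D>d+s')\le\exp(-s')\qquad(s'\ge0). \tag{17}$$

Both parts of (9) follow from one estimate. Given $b,r>0$ and $k_1\le m$, put $t_k=bk^{-1/r}$. If $N(t_k)<k$ for all $k\le k_1$, then taking $k=\lfloor(b/t)^r\rfloor+1$ shows that

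$$N(t)\le(b/t)^r\qquad(t>t_{k_1}). \tag{18}$$

Moreover,

$$\mathbb P(N(t_k)\ge k)\le\binom mk\Big(C\frac{\gamma^\alpha}{t_k^\alpha}\Big)^k\le\pi_k^k,\qquad\pi_k:=C'm(\gamma/b)^\alpha k^{\alpha/r-1}.$$

Suppose that $\alpha\le r$ or $\pi_{k_1}\le1/2$. If also $\pi_1\le1/2$, then $\pi_k\le1/2$ for all $k\le k_1$, by monotonicity in $k$. In that case (18) fails with probability at most

$$\pi_1\sum_kk^{\alpha/r-1}2^{1-k}\le C\pi_1.$$

If $\pi_1>1/2$, the bound $C\pi_1$ is trivial.

For the first part of (9), condition on $D$ and take $r=q$, $b=\eta T_D$ and $k_1=m$. The range $t\le t_m$ is trivial, since $N\le m$. Here

$$\pi_1=C\lambda(D/d)^{\frac{\alpha p}{2-2p}},\qquad\pi_m=C\gamma^\alpha(D/m)^{\frac{\alpha p}{2-2p}}.$$

Thus $\pi_m\le1/2$ when $D\le cm$. Averaging over $D$ with (17), the failure probability is at most $C\lambda+C\exp(-cm)$.

For the second part, take $r=1-p$, $b=\eta m^{1/(1-p)}$ and $k_1=\lceil\sigma m\rceil$. Then $\pi_1\le C\lambda$, because $d\ge1$. If $\alpha\le1-p$, take $\sigma=1$. Otherwise choose a constant $\sigma$ so small that

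$$\pi_{k_1}=C\gamma^\alpha(k_1/m)^{\alpha/(1-p)-1}\le1/2$$

for all $m\ge1/\sigma$. The second part of (9) then holds with $M=\eta\sigma^{-1/(1-p)}$, except with probability $C\lambda$. This proves (a).

**Proof of (b):** Put $V=\gamma m^{1/\alpha}$, so that $\lambda=(V/T)^\alpha$. Since $d\le m$ and $m\ge C$, we have $T\ge m^{1/q}\ge m\ge\max\{4,\gamma\}$. Also $T/\sqrt m\ge m^{1/(2-2p)}$. Hence Lemma 3.2 with $E_1\ge T$ produces traps at the required distance.

Let $T\le E_1\le E_2$ and $E_2\ge V$. We show that each term of (12), with the noise truncated at $E_2$, has expectation at most $CT^{1-p}E_2^p$.

For the first term, $m\le T\le T^{1-p}E_2^p$.

For the second term, put $\beta=\alpha p/2<\min\{\alpha,p\}$. Then

$$m\,\mathbb E\big[|e_j|^p\mathbf 1_{|e_j|\le E_2}\big]\le CmE_2^p(\gamma/E_2)^\beta\le Cm^{1-p/2}E_2^p\le CT^{1-p}E_2^p.$$

For the third term, we need $\mathbb E\|H_K(a_1)\|_2^{-p}\le Cd^{-p/2}$. Take $K$ disjoint blocks of $k=\lfloor n/K\rfloor$ coordinates. Let $M_i$ be the largest magnitude of $a_1$ in block $i$, and put $t=\sqrt{\log(\mathrm ek)}$. Since $\mathbb P(|g|>t)\ge ck^{-2/3}$ and $p<1$,

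$$\mathbb EM_1^{-p}\le t^{-p}+\mathbb E|g|^{-p}\;\mathbb P(|g|\le t)^{k-1}\le Ct^{-p}.$$

Now $\|H_K(a_1)\|_2^2\ge\sum_iM_i^2$. Jensen's inequality gives

$$\mathbb E\|H_K(a_1)\|_2^{-p}\le K^{-p/2}\,\mathbb EM_1^{-p}\le Cd^{-p/2}.$$

Let $\mathcal R$ be the event (5), and let $\mathcal T$ be the event in (b). Sum over the $m$ possible positions of the largest noise entry. For each position, condition on $\Phi$ and the other entries, and apply Lemma 3.2 together with the density bound. This gives

$$\mathbb P\big(\mathcal R\cap\mathcal T^c\cap\{E_1\le\|e\|_\infty\le E_2\}\big)\le C\Big(\frac V{E_1}\Big)^\alpha\frac{T^{1-p}E_2^p}{E_1}. \tag{19}$$

First take $E_1=L\max\{T,V\}$ and $E_2=2E_1$, with $L$ a large constant. The probability that one noise entry has magnitude in $[E_1,E_2]$ and all the others are below $E_1$ is at least $c(V/E_1)^\alpha$, with $c$ independent of $L$. This event is independent of $\mathcal R$, and $\mathbb P(\mathcal R)\ge1/2$. The right side of (19) is at most $CL^{p-1}(V/E_1)^\alpha$. For $L$ large enough, subtraction gives $\mathbb P(\mathcal T)\ge c\min\{1,\lambda\}$.

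The other bound is trivial for $\lambda<1$, so let $\lambda\ge1$. Take $L=(V/T)^{(1-p)/8}$, $E_1=V/L$ and $E_2=VL$. Then

$$\mathbb P(\|e\|_\infty\notin[E_1,E_2])\le\exp(-cL^\alpha)+CL^{-\alpha}\le CL^{-\alpha}.$$

The right side of (19) is $CL^{1+\alpha+p-8}\le CL^{-\alpha}$. Finally, $L^{-\alpha}=\lambda^{-(1-p)/8}$ and $\lambda\le Cm$, so $\mathbb P(\mathcal R^c)\le C\exp(-cm)\le CL^{-\alpha}$. Adding the three bounds proves (b). ∎

## Appendix B: Proof of Proposition 4.1

**Unit initial weights:** The assumption on $\alpha$ allows us to choose $E=m^\beta$ with $1/(1-p)<\beta<1/\alpha-1$. The first iterate is $x^1=H_1(\mu\Phi^Ty/m)$. Given $\Phi$, each coordinate of $\Phi^Te$ is S$\alpha$S, with a scale of order $m^{1/\alpha}$ by the law of large numbers. The term $\Phi^T\Phi x/m$ is bounded in probability. Hence $\|x^1\|_2/E\to\infty$ in probability.

Fix one of the $2n$ signed coordinate vectors $v$, and put $b_i=a_i^Tv$. We show that, with probability tending to one, some ray $\{tv:t\ge t_*\}$ with $E\le t_*\le16E$ is invariant under IRHT. A union bound over $v$ then proves (a).

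A given row has $1/8\le b_j\le1/4$ and $E\le y_j\le2E$ with probability of order $E^{-\alpha}$. Since $mE^{-\alpha}\to\infty$, such a row exists with probability tending to one. Let $j$ be the first. Put

$$r(t)=b_jt-y_j,\qquad I=\{t:-2\le r(t)\le-1\}.$$

The interval $I$ has length at most $8$, and its left endpoint $t_*$ lies in $[E,16E]$.

Write $\langle r\rangle=\sqrt{1+r^2}$, so that $|\psi(r)|\le\langle r\rangle^{p-1}$. For $i\ne j$,

$$\sup_{t\in I}|b_i\psi(b_it-y_i)|\le|b_i|(1+8|b_i|)\,|b_it_*-y_i|^{p-1}.$$

Conditioning on $j$ and on $(a_j,y_j)$ changes the law of row $i$ by a density of at most $2$. Under the original law, $b_it_*-y_i$ equals $b_i(t_*-v^Tx)$ minus a variable independent of $b_i$. Since $|\cdot|^{p-1}$ is locally integrable, the right side has expectation at most $CE^{p-1}$.

The rows $i\ne j$ therefore contribute $O(mE^{p-1})=o(1)$ in probability to $v^T\nabla F(tv)$, uniformly on $I$. Row $j$ contributes at most $-c$. So, with probability tending to one, $v^T\nabla F(tv)<0$ throughout $I$.

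With probability tending to one, every column of $\Phi$ also has $\ell_1$ norm at most $m$. Let $z=tv$ with $t\ge t_*$, and let $r_{\min}$ be its residual of smallest magnitude. Then $\omega(z)=\langle r_{\min}\rangle^{p-2}$, and every residual has $|\psi|\le\langle r_{\min}\rangle^{p-1}$. For large $m$, it follows that

$$\|u-z\|_\infty\le\langle r_{\min}\rangle\le\langle r(t)\rangle\le3+t/4<t/2.$$

Thresholding therefore keeps the same coordinate and sign, and $r(t)$ changes by at most $\langle r(t)\rangle/4$. If $r(t)\ge-1$, its new value is at least $-3/2$. If $t\in I$, then $t$ increases. In both cases the iterate stays on the ray.

**Reweighted first step:** Now (6) applies from the first step. Every limit point $z$ is thus a fixed point with

$$F(z)\le F(0)\le F(x)+2mB^p/p.$$

Choose a constant $M$ with $\mathbb P(|e_j|>M)\le2^{-11}$. With probability at least $1-\exp(-cm)$, the set $J=\{j:|e_j|>M\}$ has at most $2^{-10}m$ elements.

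Put $h=z-x$. By (3) and $p\rho(t)\ge|t|^p-1$,

$$p\,[F(z)-F(x)]\ge\|\Phi h\|_p^p-2\sum_{j\in J}|a_j^Th|^p-m(1+2M^p).$$

By Hölder's inequality and (5), the sum over $J$ is at most

$$|J|^{1-p/2}(2m)^{p/2}\|h\|_2^p\le m\|h\|_2^p/16.$$

Together with (7), this gives $\|h\|_2^p\le8(1+2M^p+2B^p)$. So $z$ lies in a ball of constant radius, and the bounded-region step of Appendix A yields (15). ∎
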